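# A Schoenberg Theorem for Locality Sensitive Hashing, with Hash Functions in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schoenberg's theorem describes the radial kernels that are positive definite in every dimension. We ask which of them are collision probabilities of hash functions, and at what cost. For $\ell_p$ with $1<p\le2$, we characterize the achievable kernels up to a constant factor in the exponent, and show that each is achieved on all of $\mathbb R^d$ in time $O(d)$. In the same time, *every* such positive definite kernel, including the Gaussian, can be hashed up to a constant factor and a $1+\varepsilon$ change of bandwidth. If data and queries may use different hash functions, then the Matérn kernels and the kernels $\exp(-\|x-y\|_p^\alpha)$ with $\alpha<p$ are exactly proportional to collision probabilities, with a dimension-free constant. Relative error $\varepsilon$ at all distances is again possible in time $O(d)$. Our *cascade LSH* merges short weighted lists of candidate hash values along a binary tree.

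## 1 Introduction

Many high-dimensional kernel methods replace kernel evaluations by hash table lookups. They rely on the following notion.

**Definition 1.1 (kernel LSH).** An *LSH scheme* on $\mathbb R^d$ is a random function $h$, and its *collision probability* is $K(x,y)=\Pr[h(x)=h(y)]$. A kernel is *LSHable* if it equals such a $K$. An *asymmetric scheme* is a random pair $(h,g)$, with $K(x,y)=\Pr[h(x)=g(y)]$.

LSHable kernels have mostly been found one at a time. Most recently, Gorodissky and Wagner [GW26] hashed $\exp(-\|x-y\|_p/\sigma)$ exactly for $1<p\le 2$, on the cube $[-1,1]^d$ and in time $O(d^2/\sigma)$. They asked whether the quadratic time and the bounded domain can be avoided. They also showed that $\exp(-\|x-y\|_p^p)$ is not LSHable.

Positive definiteness, in contrast, is completely understood. Let $f$ be continuous with $f(0)=1$. By [Sch38] for $p=2$ and [BDK66] for $p<2$, the kernel $f(\|x-y\|_p)$ is positive definite in every dimension if and only if
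$$f(r)=\mathbb E\,e^{-Tr^p}\quad\text{for some random variable }T\ge0. \tag{1}$$
We call these *Schoenberg kernels*. This paper gives a counterpart of (1) for hashing.

**Our results.** Throughout, $p\in(1,2]$ is fixed and $r=\|x-y\|_p$. A scheme runs in *linear time* if it is defined on all of $\mathbb R^d$ and is sampled and evaluated in expected time $O(d)$. Constants never depend on $d$ or on the points.

The first theorem classifies the possible collision probabilities. It also shows that, at this precision, unlimited computation achieves nothing beyond linear time.

**Theorem 1.2.** *Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\psi(0)=0$. The following are equivalent.*

*(a) For some $C$, every dimension has an LSH scheme with $e^{-C\psi(r)}\le K(x,y)\le e^{-\psi(r)/C}$ for all $x,y$.*

*(b) For some $C$ and all $0<r\le R$,*
$$\psi(R)\le C(R/r)^p\,\psi(r)\qquad\text{and}\qquad\min\{1,\psi(R)\}\le C(R/r)\,\psi(r).$$

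*(c) Statement (a) holds with linear-time schemes.*

The second condition in (b) excludes kernels that are smooth at the origin. Allowing a constant prefactor admits all of them, with a nearly exact exponent.

**Theorem 1.3.** *For every $\varepsilon>0$ there is $c>0$ such that every Schoenberg kernel has a linear-time LSH scheme with*
$$c\,f((1+\varepsilon)r)\le K(x,y)\le f(r)\qquad\text{for all }x,y\in\mathbb R^d .$$
*For the $p$-exponential kernel $f(r)=e^{-r/\sigma}$, and for any mixture of these, one can take $c=1$.*

For density estimation one wants $K$ to be proportional to the kernel itself. Recall that $Y$ is *Pareto* with index $a>0$ if $\Pr[Y>y]=y^{-a}$ for $y\ge1$.

**Theorem 1.4.** *Let $f=e^{-\psi}$ be as in (1).*

*(i) Suppose $\psi(\lambda r)\le C\lambda^\alpha(1+\psi(r))$ for some $C$, some $0<\alpha<p$, and all $\lambda\ge1$, $r>0$. Then for every $\varepsilon>0$ there are $c>0$ and a linear-time asymmetric scheme with $|K(x,y)-cf(r)|\le\varepsilon cf(r)$ for all $x,y$.*

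*(ii) Suppose $T$ has the law of $T_0Y$, where $Y$ is Pareto and independent of $T_0$. Then there is $c>0$ such that every dimension has an asymmetric scheme with exactly $K(x,y)=cf(r)$ for all $x,y$.*

Both parts cover all Matérn kernels (with $p=2$) and all kernels $e^{-r^\alpha}$ with $\alpha<p$. Part (i) also covers the rational quadratic kernels. Part (ii) has no time bound. In particular, we answer the question of [GW26] up to a factor $1+\varepsilon$ in the bandwidth, and we do not obtain their exact identity in linear time.

| | Kernels | Collision probability | Domain | Time |
|---|---|---|---|---|
| [RR07] | $1$-exponential | exact | $\mathbb R^d$ | $O(d)$ |
| [GW26] | $p$-exponential | exact | $[-1,1]^d$ | $O(d^2/\sigma)$ |
| Theorem 1.3 | $p$-exponential | bandwidth within $1+\varepsilon$ | $\mathbb R^d$ | $O(d)$ |
| Theorem 1.3 | all Schoenberg | the same, up to a constant factor | $\mathbb R^d$ | $O(d)$ |
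| Theorem 1.4(i) | Matérn, $e^{-r^\alpha}$, … | $(1\pm\varepsilon)cf$, asymmetric | $\mathbb R^d$ | $O(d)$ |
| Theorem 1.4(ii) | Matérn, $e^{-r^\alpha}$, … | exactly $cf$, asymmetric | $\mathbb R^d$ | no bound |

### 1.1 Background and Related Work

**Kernel LSH.** Charikar [Cha02] observed that $1-K$ obeys the triangle inequality. O'Donnell, Wu and Zhou [OWZ14] bounded the decay of $K$ using log-convexity of noise stability. These two arguments give the necessity of (b) in Theorem 1.2, and our contribution there is the converse. Multiplicative approximation by collision probabilities was studied in [CKPT19], and asymmetric schemes in [SL14, ACPS18].

**Metric LSH.** Schemes based on a bounded number of stable projections [DIIM04] take linear time, but their collision probability decays only polynomially. Ball carving [CCGGP98] has Gaussian decay and takes exponential time. If running time is ignored, the Euclidean case of our Theorem 2.6 can be derived from it. Ball carving after a projection gives the optimal LSH exponent [AI08, Ngu13]. Charikar and Siminelakis [CS17] used it to approximate the Gaussian kernel, with an error factor and a running time that grow superpolynomially with the diameter of the data. Structured matrices give near-linear time for LSH [DKS11] and for random Fourier features [MSW26].

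**Correlated sampling.** We use the standard method of sampling with shared exponential clocks or Poisson processes [LE18, AS19]. Squared-cosine weights and their analysis through Hellinger distance come from the spherical cubes of Kindler, O'Donnell, Rao and Wigderson [KORW08]. Alternating products with compression along a tree is familiar from sequential Monte Carlo [Lin+17] and tensor sketching [Ahl+20]. Our exact construction uses the stationary measure behind Brown–Resnick processes [KSH09].

### 1.2 Our Techniques

We would like to hash $x$ to a sample from a discretized Gaussian centered at $x$, using shared randomness. Sampling coordinates separately is fast, but it is sensitive to the $\ell_1$ distance. Sampling them jointly by rejection has the right geometry, but takes exponential time.

The cascade postpones all decisions. Each node of a binary tree over the coordinates holds a weighted list of candidates. A node forms the product of its children's lists and resamples it to a short list. Only the root picks a single candidate.

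The main step is a resampler with $N$ outputs that is exactly unbiased and whose loss tends to zero as $N$ grows. We measure the loss by a potential that combines the Hellinger affinity with a window on the likelihood ratio. Lists of length $e^{o(j)}$ at height $j$ make the losses summable. There are only $d/2^j$ nodes at that height, so the total work is linear. Other kernels are then obtained by mixing over scales.

## 2 The Cascade LSH

### 2.1 Preliminaries

**Model.** We work in the real RAM. Arithmetic, floors and elementary functions take unit time. So do draws from fixed distributions that do not depend on $d$. The constants $C,c>0$ may change from line to line, and are absolute in Lemmas 2.1–2.5.

**Operations on schemes.** Concatenating independent schemes multiplies their collision probabilities, and choosing a scheme at random averages them. A scheme *at scale $s$* is applied to $sx$ instead of $x$.

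**Stable scaling.** Let $S,S_1,\dots,S_d$ be i.i.d. with $\mathbb Ee^{-\lambda S}=e^{-\lambda^{p/2}}$, so that $S=1$ when $p=2$. Put $D=\mathrm{diag}(\sqrt{S_i})$. Then
$$\mathbb E\,e^{-\lambda\|D(x-y)\|_2^2}=e^{-\lambda^{p/2}r^p},\qquad \mathbb E\|D(x-y)\|_2=r\,\mathbb E\sqrt S. \tag{2}$$
The last expectation is finite because $p>1$.

**Lists.** A *list* is a finite sequence of *slots*. Each slot has a label and a nonnegative weight, and the weights sum to one. A list defines a distribution on labels. The *product* of two lists has a slot for each pair of slots, with weights multiplied and labels concatenated.

### 2.2 Stable Resampling

Fix $\beta\in(0,1/4]$, and put $\tau=\beta^{1/\beta}$ and $N=\lceil\tau^{-5}\rceil$. Define
$$B(u)=\begin{cases}\beta/\tau,&u\le\tau^2,\\ u^{-1/2}\min\{u/\tau,\tau/u\}^\beta,&u\ge\tau^2,\end{cases}\qquad G(u,v)=B(u)\Big(1-\frac uv\Big).$$
A *$\beta$-resampler* turns a list with weights $a_1,\dots,a_n$ into a list with $N$ slots. Its randomness is a table that does not depend on the list. For each $k\le N$ and $i\le n$, the table holds the first two points $E_{ki}<E'_{ki}$ of an independent rate-one Poisson process.

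1. For each $k$, let $U_k\le V_k$ be the two smallest of the $2n$ times $E_{ki}/a_i$ and $E'_{ki}/a_i$. Let $I_k,J_k$ be their indices $i$.
2. Give output slot $k$ the label of input slot $I_k$ and the weight $w_k=G(U_k,V_k)^2/Z$, where $Z=\sum_lG(U_l,V_l)^2$.

Ties and the case $Z=0$ have probability zero for each input, and are resolved arbitrarily. The cost is $O(nN)$ when labels are stored as pointers.

By Poisson superposition, $(U_k,V_k)$ has density $e^{-v}$ on $0<u<v$. The indices $I_k,J_k$ are i.i.d. with law $a$ and independent of all the times. Hence the resampler is unbiased:
$$\mathbb E\sum_kw_k\mathbf 1[I_k=i]=a_i. \tag{3}$$

The factor $1-u/v$ makes a weight vanish just as its label changes. The factor $B(u)\approx u^{-1/2}$ makes the output weight nearly proportional to the input weight. Together they give the next lemma, which is proved in Appendix A.

**Lemma 2.1.** *Run the same $\beta$-resampler on weights $a$ and $a'$, and fix $i$ with $a_i,a_i'>0$. Put $X_k=\sqrt{w_k/a_i}\,\mathbf 1[I_k=i]$, and define $X'_k$ likewise. Then*
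$$\mathbb E\|X-X'\|_2^2\le C\beta^2(\ell^2+H^2),\qquad\text{where }\ \ell=\log\frac{a_i}{a_i'},\quad H^2=\sum_j\Big(\sqrt{a_j}-\sqrt{a'_j}\Big)^2.$$

### 2.3 A Potential for Pairs of Lists

Consider two lists on the same slots, with weights $w,w'$. We designate some slots as *shared*. A shared slot must have positive weight and the same label in both lists. A product slot is shared if both its factors are. An output slot $k$ of a resampler is shared if $I_k=I_k'$ and this input slot is shared.

Let $\varphi(t)=\cos t$ for $|t|\le\pi/2$, and $\varphi(t)=0$ otherwise. Our potential is
$$A_\xi=\sum_{k\text{ shared}}\sqrt{w_kw_k'}\;\varphi\Big(\xi\log\frac{w_k}{w'_k}\Big).$$
It lies in $[0,1]$ and is nonincreasing in $\xi\ge0$.

**Lemma 2.2.** *There is an absolute constant $C_0$ with the following property. Suppose $\delta:=C_0\beta^2\le\xi^2\le1$, and put $\xi'=\sqrt{\xi^2-\delta}$. Then every pair of inputs to a $\beta$-resampler satisfies*
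$$\mathbb E A_{\xi'}(\mathrm{output})\ge A_\xi(\mathrm{input})^{1+\delta}.$$

*Proof.* We first show that for $s,s'\ge0$ and $|\theta|\le\pi/2$,
$$ss'\varphi\Big(\theta+2\xi'\log\frac s{s'}\Big)\ge\frac{s^2+s'^2}2\cos\theta-\xi'(s^2-s'^2)\sin\theta-C(s-s')^2, \tag{4}$$
where the left side is zero if $ss'=0$. By homogeneity assume $s^2+s'^2=2$. If $|s-s'|\ge1/2$, the right side is nonpositive for $C\ge12$.

Otherwise $s,s'\in(1/2,3/2)$, so $t=2\log(s/s')$ satisfies $|t|<\pi$ and $t=O(|s-s'|)$. Since $\varphi\ge\cos$ on $[-3\pi/2,3\pi/2]$, we have $\varphi(\theta+\xi't)\ge\cos\theta-\xi't\sin\theta-t^2/2$. Now (4) follows from $ss'=1-(s-s')^2/2$ and $s^2-s'^2=2ss'\sinh(t/2)=ss't+O(|t|^3)$.

Fix a shared input slot $i$ with $|\xi\ell|\le\pi/2$. Its contribution to $A_{\xi'}(\mathrm{output})$ is
$$\sqrt{a_ia_i'}\sum_kX_kX_k'\,\varphi\big(\xi'\ell+2\xi'\log(X_k/X_k')\big).$$
Apply (4) to each term. By (3), $\mathbb E\|X\|_2^2=\mathbb E\|X'\|_2^2=1$, so the sine terms cancel in expectation. By Lemma 2.1, the expected contribution is at least
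$$\sqrt{a_ia_i'}\,\big[\cos\xi'\ell-C_1\beta^2(\ell^2+H^2)\big].$$

Since $\sin t\ge2t/\pi$ on $[0,\pi/2]$, we have $\cos\xi'\ell\ge\cos\xi\ell+\delta\ell^2/\pi$. Since $H^2\le2$ and $1\le\cos\xi\ell+\ell^2/2$, we have $H^2\le H^2\cos\xi\ell+\ell^2$. Also $H^2\le2(1-A)$, where $A=A_\xi(\mathrm{input})$. With $C_0=2\pi C_1$, the bracket is therefore at least $(1-\delta(1-A))\cos\xi\ell$.

All other contributions are nonnegative. Summing over $i$ gives at least $A(1-\delta(1-A))\ge A^{1+\delta}$. ∎

For products we need a symmetry. Let $\sigma_k$ indicate that slot $k$ is shared. Call a random pair of lists *balanced* if the multisets $\{(w_k,w_k',\sigma_k)\}$ and $\{(w_k',w_k,\sigma_k)\}$ have the same law. Products of independent balanced pairs are balanced. Resampling also preserves balance, because it treats the two lists alike and the law of its table is invariant under permuting input slots.

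**Lemma 2.3.** *For two independent balanced pairs, $\mathbb EA_\xi(\mathrm{product})\ge\mathbb EA_\xi(\mathrm{first})\cdot\mathbb EA_\xi(\mathrm{second})$.*

*Proof.* For each pair, place mass $\sqrt{w_kw_k'}$ at $\xi\log(w_k/w_k')$ for every shared slot, and take expectations. This gives symmetric measures $\nu_1,\nu_2$ on $\mathbb R$. The left side equals
$$\iint\varphi(s+t)\,d\nu_1(s)d\nu_2(t)=\iint\frac{\varphi(s+t)+\varphi(s-t)}2\,d\nu_1(s)d\nu_2(t).$$
The last integrand is nonnegative. It is at least $\cos s\cos t$ when $|s|,|t|\le\pi/2$, so it is always at least $\varphi(s)\varphi(t)$. ∎

### 2.4 Lists for a Single Coordinate

For an integer $n\ge1$, let $F(z)$ be proportional to $\cos^n(z/\sqrt n)$ on $|z|\le\pi\sqrt n/2$ and zero elsewhere, with $\int F^2=1$. Put $\Delta=\pi\sqrt n/(n+1)$ and $z_j=\theta+j\Delta$, where $\theta$ is uniform in $[0,\Delta)$.

The *leaf list* of $x\in\mathbb R$ has $n+1$ slots. Each grid point $z_j$ in the window $x+[-\pi\sqrt n/2,\pi\sqrt n/2)$ occupies slot $j\bmod(n+1)$, with label $j$ and weight $\Delta F(z_j-x)^2$. The weights sum to one, because averaging $\cos^{2n}$ over $n+1$ equally spaced points of a period gives its mean.

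For two inputs $x,y$, every slot with equal labels and two positive weights is shared. The reflection $z\mapsto x+y-z$ preserves the law of the grid, so the pair is balanced.

**Lemma 2.4.** *Let $0<\eta\le1/100$ and $n=\lceil\eta^{-3}(1+E)\rceil$, where $E\sim\mathrm{Exp}(1)$. For inputs at distance $t$,*
$$\mathbb EA_0\le e^{-t^2/4}\qquad\text{and}\qquad\mathbb EA_{\sqrt\eta}\ge e^{-(1+C\eta)t^2/4}.$$

*Proof.* Fix $n$ and write $F_\pm(z)=F(z\pm t/2)$. Averaging over $\theta$ gives
$$\mathbb E_\theta A_\xi=\int F_+F_-\,\varphi\big(2\xi\log(F_+/F_-)\big)\,dz.$$
The even function $\Lambda=-\log F$ has $\Lambda''(z)=\sec^2(z/\sqrt n)\ge1$. Hence $F_+F_-\le F^2e^{-t^2/4}$, which proves the upper bound.

For the lower bound, use $\varphi(s)\ge1-s^2/2$ and $ab\log^2(a/b)\le(a-b)^2$. Also $\int(F_+-F_-)^2\le t^2\int F'^2=t^2n/(2n-1)$. For every $n\ge1$ these give
$$\mathbb E_\theta A_\xi\ge1-(1+4\xi^2)\frac n{4n-2}\,t^2. \tag{5}$$
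This settles the case $t^2\le\eta$.

Now let $s=\eta t^2>\eta^2$. The event $n\ge t^2/\eta$ has probability at least $e^{-s}$. On this event, $\Lambda''\le\min\{2,1+C\eta\}$ on $|z|\le1/\eta+t/2$. So for $|z|\le1/\eta$,
$$F_+F_-\ge F^2e^{-(1+C\eta)t^2/4},\qquad|\log(F_+/F_-)|\le2|z|t .$$
It remains to show that $J=\int_{|z|\le1/\eta}F(z)^2\varphi(4\sqrt s\,z)\,dz$ is at least $e^{-Cs}$.

The bounds on $\Lambda''$ give $F(z)\le Ce^{-z^2/2}$ everywhere and $F\ge c$ on $[-1,1]$. The first bound gives $\int z^2F^2\le C$, so $J\ge1-Cs-C\eta^2\ge1-2Cs$. The second gives $J\ge c/(1+\sqrt s)$, by restricting to $|z|\le1/(4+4\sqrt s)$. The larger of these two estimates is at least $e^{-Cs}$. ∎

### 2.5 The Final Cascade Scheme

Pad with zeros so that $d$ is a power of two. Fix $\eta\le1/100$ and $\beta_0,\dots,\beta_{\log_2d}\in(0,1/4]$ with
$$\sum_jC_0\beta_j^2\le\eta/2. \tag{6}$$
All leaves and nodes use independent randomness. A point $x$ is hashed as follows.

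1. For each $i$, form the leaf list of $2x_i$ as in Lemma 2.4, and apply a $\beta_0$-resampler.
2. At each node of height $j\ge1$ in a complete binary tree, form the product of the children's lists and apply a $\beta_j$-resampler.
3. At the root, return the label of the slot minimizing $E_k/w_k$, where the $E_k\sim\mathrm{Exp}(1)$ are independent.

**Lemma 2.5.** *Let $W,W'$ be the label distributions of the root lists of $x,y$. Then*
$$e^{-(1+C\eta)\|x-y\|_2^2}\le\mathbb EA_{\sqrt{\eta/2}}(\mathrm{root}),\qquad\mathbb E\sum_z\sqrt{W(z)W'(z)}\le e^{-\|x-y\|_2^2}.$$

*Proof.* Start with $\xi^2=\eta$ and apply Lemmas 2.2 and 2.3 up the tree, using Jensen's inequality for $A\mapsto A^{1+\delta}$. By (6), $\xi^2$ stays at least $\eta/2$, and the exponents multiply to at most $1+\eta$. Thus
$$\mathbb EA_{\sqrt{\eta/2}}(\mathrm{root})\ge\prod_i\big(\mathbb EA_{\sqrt\eta}(\text{leaf }i)\big)^{1+\eta}, \tag{7}$$
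and Lemma 2.4 gives the first bound.

Next condition on the leaf lists, and let $P,P'$ be the products of their label distributions. By (3) and independence, $W$ and $W'$ have conditional means $P$ and $P'$. Cauchy–Schwarz bounds the conditional expectation of the sum by $\sum_z\sqrt{P(z)P'(z)}=\prod_iA_0(\text{leaf }i)$. Apply Lemma 2.4 again. ∎

**Theorem 2.6.** *For every $\varepsilon\in(0,1]$ there is a linear-time LSH scheme with*
$$\max\big\{1-C_pr,\ c_\varepsilon e^{-(1+\varepsilon)r^p}\big\}\le K(x,y)\le e^{-r^p}\qquad\text{for all }x,y\in\mathbb R^d.$$

*Proof.* By (2), applying the Euclidean scheme to $Dx$ handles every $p$. So let $p=2$. Take $\eta$ to be a small multiple of $\varepsilon$. Take $\beta_j=\beta_0(j+1)^{-2/3}$, with $\beta_0$ small enough that (6) holds for every $d$.

*Time.* The list lengths satisfy $\log N_j=O_\varepsilon(j^{2/3}\log j)$ as $j\to\infty$. Step 1 has expected cost $O(d\eta^{-3}N_0)$. Step 2 costs $O(\sum_jd\,2^{-j}N_j^3)=O_\varepsilon(d)$. The output label is recovered by following pointers down the tree in time $O(d)$. The same bounds cover sampling the tables.

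*Upper bound.* Given the root lists, the outputs have laws $W$ and $W'$. They agree with probability at most $\sum_z\min\{W(z),W'(z)\}$, and Lemma 2.5 applies.

*Lower bounds.* Let $M=\sum_{k\text{ shared}}\min\{w_k,w_k'\}$ at the root. Both points select a given shared slot $k$ with probability
$$\Big(\sum_l\max\Big\{\frac{w_l}{w_k},\frac{w'_l}{w'_k}\Big\}\Big)^{-1}\ge\frac{\min\{w_k,w_k'\}}{2-M}.$$
Hence $K\ge\mathbb E[M/(2-M)]$. Put $\xi=\sqrt{\eta/2}$. Slots that contribute to $A_\xi$ have $|\log(w_k/w_k')|\le\pi/(2\xi)$, so $M\ge e^{-\pi/(4\xi)}A_\xi$. Lemma 2.5 now gives $K\ge c_\varepsilon e^{-(1+\varepsilon)r^2}$.

Finally, Cauchy–Schwarz gives $A_0-M\le\sqrt{2-2A_0}$, so $1-M\le3\sqrt{1-A_\xi}$. Since $M/(2-M)\ge2M-1$,
$$1-K\le6\sqrt{1-\mathbb EA_\xi}, \tag{8}$$
which is at most $9r$. ∎

## 3 From the Cascade to General Kernels

### 3.1 Proof of Theorem 1.3

Draw $T$ as in (1) and use Theorem 2.6 at scale $T^{1/p}$. This proves the first assertion.

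For the second, it suffices by rescaling and mixing to achieve $e^{-(1+2\varepsilon)r}\le K\le e^{-(1-2\varepsilon)r}$ for small $\varepsilon$. We combine three schemes, with constants $\gamma,R,m$ chosen in this order.

- Let $Z_1,\dots,Z_m$ be independent vectors of i.i.d. symmetric $p$-stable entries, normalized to have first absolute moment one. Apply random binning [RR07], whose collision probability is $e^{-\|u-v\|_1}$, to $(\langle Z_j,x\rangle/m)_{j\le m}$. This gives $K_0=(\mathbb Ee^{-r|Z_{11}|/m})^m\ge e^{-r}$. Differentiating at zero gives $\theta>0$, independent of $m$, such that $K_0\le e^{-(1-\varepsilon)r}$ for $r\le\theta m$.
- Let $K_1$ come from Theorem 2.6 at scale $1/R$. Then $K_1\ge1-C_pr/R$, and $K_1\le e^{-r}$ for $r\ge R^{p/(p-1)}$.
- Let $T$ be positive $1/p$-stable, so that $\mathbb Ee^{-Tr^p}=e^{-r}$. Let $K_2$ come from Theorem 2.6 at scale $T^{1/p}$, with $T$ conditioned on $T\le1$. Then $K_2\ge\max\{1-C_pr,\,c_\varepsilon e^{-(1+\varepsilon)r}\}$. Also $K_2\le\min\{1,e^{-r}/\Pr[T\le1]\}\le(1+C'r)e^{-r}$.

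Use the mixture $K=(1-\gamma)K_0K_1+\gamma K_2$, with $\gamma=\min\{1/2,\varepsilon/C',\varepsilon/(2C_p)\}$ and $\theta m\ge R^{p/(p-1)}$. Then $K_0K_1\le e^{-(1-\varepsilon)r}$ for all $r$, so $K\le e^{-(1-2\varepsilon)r}$.

Take $R\ge2C_p/\varepsilon$. For $r\le R/(2C_p)$ we have $K_1\ge e^{-\varepsilon r}$, and therefore
$$K\ge e^{-(1+\varepsilon)r}\big(1-\gamma\min\{1,C_pr\}\big)\ge e^{-(1+2\varepsilon)r}.$$
For larger $r$, we have $K\ge\gamma c_\varepsilon e^{-(1+\varepsilon)r}\ge e^{-(1+2\varepsilon)r}$ once $R$ is large enough. ∎

### 3.2 Proof of Theorem 1.2

Clearly (c) implies (a).

**(a) implies (b).** Split a segment of length $R$ into $\lceil R/r\rceil$ equal pieces. A union bound gives $1-e^{-\psi(R)/C}\le\lceil R/r\rceil C\psi(r)$, which yields the second inequality.

For the first we follow [OWZ14]. Let $x$ be uniform in $\{0,b\}^d$, where $b^pd=4R^p$. Obtain $y$ by rerandomizing each coordinate with probability $1-e^{-t}$, and put $Q(t)=\mathbb EK(x,y)$. Expanding the bucket indicators in the Fourier basis gives $Q(t)=\sum_kq_ke^{-kt}$, with $q_k\ge0$ and $\sum_k q_k=1$. By Jensen's inequality, $Q(1)\ge Q(t)^{1/t}$ for $t\le1$.

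As $d\to\infty$, the quantity $\|x-y\|_p^p$ tends in probability to $2R^p(1-e^{-t})$. This limit exceeds $R^p$ at $t=1$, and is below $r^p$ at $t=(r/R)^p/4$. For the latter $t$ we obtain $e^{-\psi(R)/C}\ge e^{-C\psi(r)/t}$, which is the first inequality.

**(b) implies (c).** We concatenate a scheme for small distances with a scheme for large distances.

Let $\omega=\min\{1,\psi\}$. By (b), $\omega(s)\le\omega(r)(1+Cs/r)$ for all $r,s>0$. So $\omega$ is within a constant factor of its least concave majorant $\tilde\omega$. This majorant is concave, nondecreasing, at most one, and tends to zero at zero. Hence $\tilde\omega(r)=\int\min\{1,sr\}\,d\mu(s)$ for a measure $\mu$ of mass at most one.

With probability $d\mu(s)/2$, use the $p$-exponential scheme of Theorem 1.3 at scale $s$. With the remaining probability use a constant function. The result has $K_1\ge1/2$ and $1-K_1\asymp\omega(r)$, so $-\log K_1\asymp\omega(r)$.

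For $j\ge0$, let $r_j=\inf\{r:\psi(r)\ge2^j\}$ and $s_j=2^{j/p}/r_j$, with $s_j=0$ if $r_j=\infty$. With probability proportional to $e^{-2^j}$, use Theorem 2.6 with $\varepsilon=1$ at scale $s_j$. Call the collision probability $K_2$. It satisfies three bounds.

- By (b), $\psi(r)\le C(2^j+(s_jr)^p)$ for every $j$. Summing over $j$ gives $K_2\le Ce^{-\psi(r)/C}$.
- The least $j$ with $2^j>\psi(r)$ has $(s_jr)^p\le2^j$. This term alone gives $K_2\ge e^{-C(1+\psi(r))}$.
- If $\psi(r)<1$, then $1-K_2\le Cr\sum_je^{-2^j}s_j\le Cr/r_0\le C\psi(r)$, by (b).

The last two bounds give $K_2\ge e^{-C\psi(r)}$. Together with the first and the estimate for $K_1$, this gives $-\log(K_1K_2)\asymp\psi(r)$. ∎

### 3.3 Proof of Theorem 1.4(i)

We hash each component of (1) accurately over the distances at which it matters, and spend more time on rarer components. Constants here may depend on $f$ and $\varepsilon$, except inside $O(\varepsilon)$.

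**The relevant distances.** For $u\in(0,1)$, let $t$ be the $u$-quantile of $T$. Put $v=1+\log(1/u)$, $s=tr^p$ and $a=\alpha/p<1$. Then $f(r)=\int_0^1e^{-s}du$.

We have $f(r)\ge ue^{-s}$, so $1+\psi(r)\le v+s$. If $s>v$, apply this at distance $r/\lambda$ with $\lambda=(s/v)^{1/p}$, and use the hypothesis. In all cases,
$$\psi(r)\le C(v+s^av^{1-a}). \tag{9}$$
Let $\rho$ be a large constant multiple of $v$. For $s>\rho$, (9) gives $\psi(r)\le s/2$, and hence
$$e^{-s}\le\varepsilon f(r)\qquad(s>\rho). \tag{10}$$
Put $b=(\varepsilon/C_p)^p$. By (9) and Young's inequality, a large constant multiple $L$ of $v^{1/(1-a)}$ satisfies
$$e^{-L-bs/\rho}\le\varepsilon f(r)\qquad\text{for all }r. \tag{11}$$

**One component.** Let $m=\lceil L^2/\varepsilon\rceil$, and let $\Gamma$ be an $m\times d$ matrix of i.i.d. $N(0,1/m)$ entries. Run steps 1 and 2 of the cascade on $t^{1/p}\Gamma Dx\in\mathbb R^m$. Use $\eta=c\varepsilon/\rho$, and the same $\beta=c\sqrt{\eta/\log(2m)}$ at every height, so that (6) holds. The root has $N_u$ slots, where $\log N_u=O(\sqrt v\log^2(2v))$.

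Choose a uniform root slot $k$ and independent uniform thresholds $\Theta,\Theta'\in[0,1]$. The function $h$ returns the label of slot $k$ if $\Theta\le\sqrt{w_k}$. The function $g$ does the same with $\Theta'$. Otherwise they return two different failure symbols.

Given the lists, $N_u$ times the collision probability is the sum of $\sqrt{w_kw_k'}$ over slots with equal labels. This sum is at least $A_{\sqrt{\eta/2}}$, and by Cauchy–Schwarz it is at most $\sum_z\sqrt{W(z)W'(z)}$. So Lemma 2.5 bounds its expectation on both sides.

Write $z=t^{2/p}\|D(x-y)\|_2^2$ and average over $\Gamma$. By Jensen's inequality, the lower bound becomes at least $e^{-(1+C\eta)z}$. The upper bound becomes
$$(1+2z/m)^{-m/2}\le e^{\varepsilon}(e^{-z}+e^{-L}).$$
Here we used $(1+2z/m)^{-m/2}\le e^{-z+z^2/m}$ for $z\le L$, and monotonicity for $z>L$. Now average over $D$ using (2).

Finally, concatenate both $h$ and $g$ with one independent hash function from Theorem 2.6 at scale $(bt/\rho)^{1/p}$. Its collision probability is at most $e^{-bs/\rho}$, and is at least $1-\varepsilon$ when $s\le\rho$. The resulting collision probability $K_u$ satisfies
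$$(1-\varepsilon)^2e^{-s}\mathbf 1[s\le\rho]\le N_uK_u\le e^\varepsilon\big(e^{-s}+e^{-L-bs/\rho}\big).$$

**The mixture.** By (10) and (11), $|N_uK_u-e^{-s}|\le O(\varepsilon)(e^{-s}+f(r))$. Draw $u$ with density $cN_u$, where $1/c=\int_0^1N_u\,du$. Then $K=c\int_0^1 N_uK_u\,du=(1\pm O(\varepsilon))cf(r)$.

Component $u$ takes expected time $d\,e^{o(v)}$, and $N_u=e^{o(v)}$. Since $u=e^{1-v}$, the constant $c$ is positive and the overall expected time is $O(d)$. ∎

### 3.4 Proof of Theorem 1.4(ii)

By (2), $f(r)=\mathbb E\exp(-T^{2/p}\|D(x-y)\|_2^2)$, and positive powers of Pareto variables are Pareto. After conditioning on $D$ we may therefore assume $p=2$. Let $Y$ have index $a$, put $\lambda=a+1$, and let $E\sim\mathrm{Exp}(1)$.

**Filters.** Give $(z,u)\in\mathbb R^d\times\mathbb R$ the measure $N(0,I)\otimes e^{-u}du$. Define
$$\zeta_x=u+\langle z,x\rangle-\|x\|_2^2/2,\qquad\chi(x)=e^{-\zeta_x^2/(4\lambda)}\in(0,1].$$
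Substitute $s=(\zeta_x+\zeta_y)/2$ for $u$. This shifts the mean of $z$ to $(x+y)/2$, and shows that $(s,\zeta_x-\zeta_y)$ has measure $e^{-r^2/8}e^{-s}ds\otimes N(0,r^2)$. Gaussian integration gives
$$\int\chi(x)=2\sqrt{\pi\lambda}\,e^{\lambda},\qquad\int\chi(x)\chi(y)=\sqrt{2\pi\lambda}\,e^{\lambda/2}\,\frac{e^{-r^2/8}}{\sqrt{1+r^2/(4\lambda)}}.$$
Normalize the measure so that the first integral is one. Take the product of two copies, at scale $2\sqrt t$. The new filters still have $\int\chi(x)=1$, and with $c_0=e^{-\lambda}/2$ they satisfy
$$\int\chi(x)\chi(y)=c_0\frac{e^{-tr^2}}{1+tr^2/\lambda}=c_0\,\mathbb Ee^{-t(1+E/\lambda)r^2}. \tag{12}$$

**Deconvolution.** Let $\kappa$ be the density of $\log(1+E/\lambda)$. The function $e^{as}\kappa(s)/\lambda=\exp(-\lambda(e^s-1-s))$ decreases from one to zero, so it is the survival function of a positive random variable. Let $\mathcal U$ be its renewal measure, including the atom at zero.

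The convolution of a survival function with its renewal measure equals one on $[0,\infty)$. Hence the convolution of $\kappa$ with $(a/\lambda)e^{-as}\,d\mathcal U(s)$ is $ae^{-as}$, the density of $\log Y$. Thus $Y$ has the law of $Y_0(1+E/\lambda)$ for some independent $Y_0$. Mixing (12) over $t=T_0Y_0$ gives filters with $\int\chi(x)=1$ and $\int\chi(x)\chi(y)=q$, where $q=c_0f(r)$.

**Hashing.** Let filters arrive as a Poisson process in time, each with independent uniform marks $\Theta,\Theta'\in[0,1]$. Let $h(x)$ be the first filter with $\Theta\le\chi(x)$, and let $g(y)$ be the first with $\Theta'\le\chi(y)$. They agree exactly when the first filter passing either test passes both. This has probability $q/(2-q)$.

To cancel the denominator, independently draw a copy of $T$, then $\omega\sim N(0,2TI)$, and a uniform phase $\theta$. Using independent thresholds, keep $h(x)$ with probability $(1+\sqrt{c_0}\cos(\langle\omega,x\rangle+\theta))/2$. Keep $g(y)$ with probability $(1-\sqrt{c_0}\cos(\langle\omega,y\rangle+\theta))/2$. Discarded values become two different failure symbols. Both values are kept with probability $(2-q)/8$, so $K=q/8=e^{-a-1}f(r)/16$. ∎

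**Examples.** A $\mathrm{Gamma}(\nu)$ variable is a $\mathrm{Gamma}(\nu+1)$ variable divided by an independent Pareto variable of index $\nu$. For Matérn kernels, $T$ is inverse gamma. For $e^{-r^\alpha}$ with $\alpha<p$, $T$ is positive stable, so it has a negative power of an $\mathrm{Exp}(1)$ variable as an independent factor [Kan75]. Part (ii) thus applies to both families. Part (i) applies because $1+\psi(r)\asymp1+r$ and $\psi(r)=r^\alpha$, respectively.

## 4 Applications

**Kernel density estimation.** Let $\mathrm{KDE}_X(y)$ be the average of $\mathbf k(x,y)$ over a dataset $X$. We use the hashing-based estimator of [CS17].

**Corollary 4.1.** *Let $\mathbf k(x,y)=e^{-r^\alpha}$ with $0<\alpha<p$, and let $\varepsilon,\mu\in(0,1)$. For any finite $X\subset\mathbb R^d$ there is a data structure with expected query time $O_{\varepsilon}(d/\sqrt\mu)$ that estimates each value $\mathrm{KDE}_X(y)\ge\mu$ to relative error $2\varepsilon$ with probability at least $2/3$.*

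*Proof.* Apply Theorem 1.4(i) to $\sqrt{\mathbf k}$. Let $\mathcal B=\{x\in X:h(x)=g(y)\}$, and draw $x$ uniformly from $\mathcal B$. Return $Z=|\mathcal B|\sqrt{\mathbf k(x,y)}/(c|X|)$, or zero if $\mathcal B$ is empty. Then $\mathbb EZ=(1\pm\varepsilon)\mathrm{KDE}_X(y)$, and
$$\mathbb EZ^2\le\frac{\mathbb E|\mathcal B|}{c^2|X|}\mathrm{KDE}_X(y)\le\frac2c\,\mathrm{KDE}_X(y)^{3/2}.$$
Average $O(1/(c\varepsilon^2\sqrt\mu))$ independent copies. ∎

This bound has no logarithmic factors and no dependence on the diameter. Better exponents of $\mu$ are available by other methods [CKNS20].

**Metric LSH.** Fix an approximation factor $b>1$ and *any* $p_2\in(0,1)$. Rescale Theorem 2.6 so that $K\le p_2$ for $r\ge b$. Then $K\ge c_\varepsilon p_2^{(1+\varepsilon)/b^p}$ for $r\le1$. The exponent $1/b^p$ is optimal [OWZ14]. The time is $O_\varepsilon(d)$ however small $p_2$ is, whereas concatenation costs a factor $\log(1/p_2)$.

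**Stable rounding.** The rounding scheme of [KORW08] uses exponentially many rejection trials. The cost of such roundings is central in replicable statistics [HIKLY24]. The cascade gives one in linear time.

**Corollary 4.2.** *There is a random map $h:\mathbb R^d\to\mathbb Z^d$, computable in worst-case time $O(d)$, with $\|h(x)-x\|_\infty\le2$ and $\Pr[h(x)\ne h(y)]\le C\|x-y\|_2$.*

*Proof.* Use the cascade of Theorem 2.6, but with $n=1$ and input $\pi x_i/2$ at leaf $i$. Every label at that leaf is within $2$ of $x_i$. Combine (5), (7) and (8). ∎

## 5 Concluding Remarks and Open Questions

Up to a constant in the exponent, the triangle inequality and the noise-stability bound are the only obstructions to hashing a radial kernel on $\ell_p$. Whatever they allow can be done in linear time.

The hidden constants in the cascade are very large, and we do not claim that it is practical. Three questions remain. Can the dependence on $1/\varepsilon$ be made polynomial? Can the exact identities of [GW26] or Theorem 1.4(ii) be achieved in time $O(d)$? Is there a usable description of the radial kernels that are LSHable with no loss at all?

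## Appendix A. Stability of Resampling: Proof of Lemma 2.1

We interpolate between the two inputs and bound the derivative of $X$.

**Interpolation.** Run the resampler on $a(t)=(1-t)a+ta'$. The reciprocals of the arrival times are affine in $t$, so each race $k$ almost surely has finitely many ties in $[0,1]$. A fixed $t$ is almost surely not a tie. By independence, the first two races almost surely never tie at the same $t$, and so $Z>0$ on $[0,1]$.

The index $I_k$ can change only when $U_k=V_k$, where $G$ vanishes. Hence $X(t)$ is almost surely Lipschitz.

For $0<t<1$, put $s_j=\dot a_j/a_j(t)$ on the support of $a(t)$. Under the law $a(t)$, the numbers $s_j$ have mean zero. Their second moment is
$$\mathcal I=\sum_j\frac{(a_j-a_j')^2}{a_j(t)}\le\frac{2H^2}{\min\{t,1-t\}}.$$
Thus $\int_0^1\sqrt{\mathcal I}\,dt\le CH$. Also $\int_0^1|s_i|\,dt=|\ell|$. By Minkowski's inequality, it suffices to prove for each $t$ that
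$$\mathbb E\|\dot X\|_2^2\le C\beta^2(s_i^2+\mathcal I). \tag{13}$$

**The derivative.** Write $G^{(1)}=u\,\partial_uG$ and $G^{(2)}=v\,\partial_vG$. A subscript $k$ denotes evaluation at $(U_k,V_k)$. The logarithmic derivatives of $U_k$ and $V_k$ are $-s_{I_k}$ and $-s_{J_k}$. Therefore
$$\dot X_k=-\frac{\mathbf 1[I_k=i]}{\sqrt{a_i(t)Z}}\Big(s_i\big(G_k^{(1)}+\tfrac12G_k\big)+s_{J_k}G^{(2)}_k+G_k\frac{\dot Z}{2Z}\Big),$$
$$\frac{\dot Z}2=-\sum_lG_l\big(s_{I_l}G_l^{(1)}+s_{J_l}G_l^{(2)}\big).$$
Define
$$\mathcal E=(G^{(1)}+G/2)^2+(G^{(2)})^2,\qquad Q=\sum_lG_l^2\big((G_l^{(1)})^2+(G_l^{(2)})^2\big).$$
Condition on all the times and on the event $I_k=i$, which has probability $a_i(t)$. All the scores $s_{I_l},s_{J_l}$ other than $s_{I_k}$ are then independent and centered. So the conditional mean of $(\dot Z/2)^2$ is at most $(s_i^2+\mathcal I)Q$. Summing over $k$ gives
$$\mathbb E\|\dot X\|_2^2\le3(s_i^2+\mathcal I)\,\mathbb E\Big[\frac{\sum_k\mathcal E_k}Z+\frac Q{Z^2}\Big]. \tag{14}$$

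**One race.** The function $B$ is nonincreasing, with $B\le1/\tau$ and $|uB'|\le B$. We have
$$G^{(1)}=uB'(u)(1-u/v)-B(u)u/v,\qquad G^{(2)}=B(u)u/v,$$
so $|G|,|G^{(1)}|,|G^{(2)}|\le1/\tau$. Put $\mu_0=\mathbb EG(U,V)^2$. The event $\{\tau/2\le U\le\tau,\ V\ge1\}$ shows that $\mu_0\ge1/40$.

The quantity $|uB'+B/2|$ equals $\beta B$ for $u>\tau^2$ (away from $u=\tau$), and equals $B/2$ for $u<\tau^2$. Hence
$$\mathcal E\le2\beta^2G^2+\tfrac12B(u)^2\mathbf 1[u<\tau^2]+3B(u)^2u^2/v^2 .$$
The middle term has mean at most $\beta^2$. For the last term, use $uB(u)^2\le(\tau/u)^{2\beta}=\beta^2u^{-2\beta}$ to get
$$\mathbb E\frac{B(U)^2U^2}{V^2}\le\int_0^\infty B(u)^2ue^{-u}du\le\beta^2\,\Gamma(1-2\beta)\le2\beta^2 .$$
Thus $\mathbb E\mathcal E\le C\beta^2\mu_0$.

**The normalizer.** Let $Z_-$ be $Z$ with one race omitted. We claim that
$$\mathbb EZ_-^{-2}\le C(N\mu_0)^{-2}. \tag{15}$$
Since $G^2\le\tau^{-2}$, a Chernoff bound gives $\Pr[Z_-\le N\mu_0/4]\le e^{-cN\mu_0\tau^2}$.

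Next, $G\ge\beta(1-U/V)/(1+U)$, and $U/V$ is uniform. So $\Pr[G\le\beta z]\le3\sqrt z$ for all $z>0$. Bounding $Z_-$ below by the largest of $17$ of its terms gives $\mathbb EZ_-^{-4}\le C\beta^{-8}$. By Cauchy–Schwarz,
$$\mathbb EZ_-^{-2}\le16(N\mu_0)^{-2}+C\beta^{-4}e^{-cN\mu_0\tau^2}.$$
This proves (15), because $\beta^{-4}\le1/\tau\le(40N\mu_0)^{1/5}$.

**Conclusion.** In the $k$-th term of each sum in (14), replace $Z$ by the smaller sum over the other races, which is independent of race $k$. By (15),
$$\mathbb E\frac{\sum_k\mathcal E_k}Z\le C\,\frac{N\,\mathbb E\mathcal E}{N\mu_0}\le C\beta^2,\qquad\mathbb E\frac Q{Z^2}\le C\,\frac{N\mu_0\tau^{-2}}{(N\mu_0)^2}\le C\tau^3\le C\beta^2 .$$
This proves (13) and the lemma. ∎
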